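# The sample complexity of learning to search for near-optimal treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Records of trial-and-error treatment could be used to shorten the search for future patients, but such records end as soon as something works. We determine how much can be learned from $n$ of them, for $k$ treatments with binary, arbitrarily dependent outcomes. If the records come from an unknown, unconfounded policy that explores at a constant rate, the best achievable ratio between the learned and the optimal expected search time is $\tilde\Theta(1+k/\log^3 n)$. If the order of treatments is randomized, it is $\tilde\Theta(1+k/\log^4 n)$, and no other fixed design does better. When every patient is known to respond to some treatment, both ratios are replaced by their square roots. Near-optimal search is therefore learnable from $\exp(\tilde O(k^{1/3}))$ observational records or $\exp(\tilde O(k^{1/4}))$ randomized ones, improving on the $\exp(\tilde O(\sqrt k))$ given by approximate inclusion–exclusion. The same exponents are necessary even to match the guarantee of greedy search.

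## 1 Introduction

When a first treatment fails, the physician must decide what to try next, and eventually whether to try anything at all. Both decisions depend on how responses to different treatments are related within a patient. Håkansson et al. (2020) proposed to learn them from the searches of earlier patients. They showed that the optimal policy is identified when outcomes are stationary and there is no hidden confounding, and they gave a dynamic programming algorithm and a greedy alternative. They did not bound the amount of data needed, and they asked when greedy algorithms have a statistical advantage.

The difficulty is that a physician has no reason to continue after a success. A record shows a sequence of failures and at most one effective treatment. It does not show whether the untried treatments would also have worked, which is what we need in order to judge a different policy.

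We resolve this learning problem for binary outcomes, up to logarithmic factors. The table gives the best worst-case ratio of learned to optimal search time, and the number of records at which near-optimal search becomes possible.

| Source of records | Ratio | Ratio if everyone responds | Records needed |
|---|---|---|---|
| Unknown policy with constant exploration | $1+k/\log^3 n$ | $1+\sqrt{k/\log^3 n}$ | $\exp(\tilde\Theta(k^{1/3}))$ |
| Randomized order, or the best fixed design | $1+k/\log^4 n$ | $1+\sqrt{k/\log^4 n}$ | $\exp(\tilde\Theta(k^{1/4}))$ |

The upper bounds rest on one observation. The patients who make extrapolation from records unstable are those who respond to many treatments, and these patients are easy to treat. A short sequence of trials, which can be copied from a single record, cures almost all of them. Once that sequence has failed, a maximum-likelihood model is accurate for *every* continuation, including those absent from the data. No propensities need to be known or estimated.

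The lower bounds show that the cost is unavoidable. With polynomially many records, even perfectly randomized ones, any learner can be forced to use $k/\mathrm{polylog}(k)$ trials per patient where $\mathrm{polylog}(k)$ suffice. They also give a minimax answer to the question about greedy algorithms. Learning from records to search as well as the greedy policy is guaranteed to do requires the same exponent as learning to search near-optimally.

## 2 Related work

If the outcome distribution is known and everyone responds, our problem is min-sum set cover, for which greedy search is a 4-approximation (Feige et al., 2004). This factor remains attainable with polynomially many subjects if the learner may revise its policy between subjects (Streeter and Golovin, 2008). Chawla et al. (2020) learn fixed-order search policies from complete outcome vectors. Our learner has neither kind of access.

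Approximate inclusion–exclusion recovers the probability of a union of $k$ events from intersections of about $\sqrt k$ of them (Linial and Nisan, 1990; Kahn et al., 1996). Chierichetti et al. (2024) establish the same threshold for random utility models. Applied to the first trials of each record, this method needs $\exp(\tilde O(\sqrt k))$ records, the best bound we know to follow from earlier work. Diakonikolas et al. (2025) pass the square-root threshold for agnostically learning disjunctions, by applying Chebyshev polynomials only to inputs of low Hamming weight. We use the same division. Their learner sees complete inputs and their concern is running time, whereas our learner never sees which side of the division a responder falls on.

The closest impossibility result is that of Balkanski et al. (2017), who show that coverage functions cannot be approximately maximized from polynomially many sampled values. Our hard instances follow their design: good and bad groups that agree on small sets, with additional elements that conceal large sets. We match moments to order $\log n$ at Chebyshev nodes, a device familiar from functional estimation (Wu and Yang, 2019), and obtain bounds that are tight across sample sizes.

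## 3 Learning to search from records of past searches

Let $\mathcal A=\{1,\dots,k\}$ with $k\ge2$. Outcomes are binary and stationary, so a patient is described by the *response set* $Y\subseteq\mathcal A$ of treatments that would work. Its distribution $P$ is arbitrary. We work within one stratum of baseline covariates. The probability that all treatments in $S$ fail is

$$g(S)=P(Y\cap S=\emptyset).$$

In particular, $g(\mathcal A)$ is the fraction of non-responders.

An optimal search stops at the first success. A deterministic policy is therefore a nonempty list $\pi=(a_1,\dots,a_\ell)$ of distinct treatments, followed until one works or the list ends. Write $\pi_{\le t}$ for the set of its first $t$ entries. The problem of Håkansson et al. (2020), with zero slack in the outcome, becomes

$$\text{minimize}\quad c(\pi)=\sum_{t=0}^{\ell-1}g(\pi_{\le t})\qquad\text{subject to}\quad g(\mathcal A)\ge(1-\delta)\,g(\pi_{\le \ell}).\tag{1}$$

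The objective is the expected number of trials. The constraint says that, given that the whole list has failed, an untried treatment works with probability at most $\delta$. We call such lists *$\delta$-feasible* and denote the optimal value by $\mathrm{OPT}_\delta\ge1$.

**Assumptions on the data.** We observe $n$ independent records, generated as follows.

1. **Ignorability.** An ordering $\sigma$ of $\mathcal A$ is drawn from a behavior policy $\beta$, independently of $Y$.
2. **Stopping at success.** The record shows the treatments of $\sigma$ and their outcomes up to the first success, or all $k$ failures.
3. **Positivity.** One of the following holds.
   - *Observational setting.* The policy $\beta$ is unknown. After any prefix, each untried treatment comes next with probability at least $\kappa/k$, for a known $\kappa\in(0,1/2]$.
   - *Randomized setting.* The policy $\beta$ is uniform. Here we put $\kappa=1$.

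Drawing $\sigma$ in advance loses no generality, since every outcome seen before the search ends is a failure. Every set is a prefix with positive probability, so $g$ is identified.

A constraint on $P$ can only be checked to finite precision. We therefore fix a tolerance $\eta>0$ with $\delta+\eta\le1/2$. A learner *achieves ratio $\alpha$* if, for every $P$ and every permitted $\beta$, it returns with probability at least $2/3$ a $(\delta+\eta)$-feasible list with $c(\hat\pi)\le\alpha\,\mathrm{OPT}_\delta$. Let $\alpha_n$ be the infimum of achievable ratios. Let $\alpha_n^\circ$ be the same quantity when it is known that $g(\mathcal A)=0$, so that only the order of treatments must be learned.

Below, $c_0$, $C_0$ and $C$ are positive absolute constants, and

$$\lambda=\Big\lceil C_0\ln\frac{k}{\kappa\eta}\Big\rceil,\qquad \bar\Gamma=\frac{k}{\ln^2n},\qquad \Gamma=\begin{cases}k/(\kappa\ln^3n)&\text{(observational)},\\ k/\ln^4n&\text{(randomized)}.\end{cases}$$

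In the next two theorems, the lower bounds hold for $n\ge k$ and the upper bounds for $\ln n\ge C\lambda^4$.

**Theorem 1.** *For $\delta>0$,*

$$\frac{c_0\min\{\Gamma,\bar\Gamma\}}{\ln^2(1/\delta)}\ \le\ \alpha_n\ \le\ 1+\eta+C\lambda^9\min\{\Gamma,\bar\Gamma\}.$$

*The upper bound also holds for $\delta=0$.*

For $\ln n<C\lambda^4$, the trivial bound $\alpha_n\le k$ already matches the lower bound up to logarithmic factors.

**Theorem 2.** *For $\delta\ge0$,*

$$c_0\min\{\sqrt\Gamma,\bar\Gamma\}\ \le\ \alpha_n^\circ\ \le\ C\lambda^6\big(1+\min\{\sqrt\Gamma,\bar\Gamma\}\big).$$

The observational lower bounds hold for one fixed behavior policy, even if the learner knows it. The randomized lower bounds hold for *every* behavior policy fixed in advance.

**Corollary 1.** *Fix positive $\kappa,\delta,\eta$. Ratio $1+2\eta$ is achievable from $\exp(\tilde O(k^{1/3}))$ observational records or $\exp(\tilde O(k^{1/4}))$ randomized records. Any constant ratio requires $\exp(\Omega(k^{1/3}))$ and $\exp(\Omega(k^{1/4}))$ records, respectively, even if everyone responds.*

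**Remark 1 (More than two outcome levels).** No comparable upper bound exists for graded outcomes, for a reason noted in a related model by Chawla et al. (2020). Let $r=\lceil\log_2(100n)\rceil\le k/2$. Let the first $r$ treatments have uniform outcomes $x\in\{0,1\}^r$. One further treatment $f(x)$ has outcome 2 and the rest have outcome 0, where $f$ is a uniformly random function.

A feasible policy must find $f(x)$, and $r+1$ trials suffice. The data contain at most 1% of the patterns $x$. For any other pattern, a learned policy finds $f(x)$ within $k/20$ trials with probability at most $1/10$. By Markov's inequality, the ratio is $\Omega(k/\log n)$, even with complete outcome vectors.

## 4 Estimation of failure probabilities

### 4.1 Fitting a model without propensities

The likelihood of a record is the product of a factor that depends only on $\beta$ and a factor that depends only on $P$. We maximize the second over a finite class of distributions, using half of the records. Let $\hat P$ be the result, let $\hat g$ be its failure probability, and put $\Delta=g-\hat g$.

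**Lemma 1.** *If $n\ge k^C$, then with probability at least $9/10$,*

$$\mathbb E_{\sigma\sim\beta}\max_t|\Delta(\sigma_{\le t})|\le n^{-1/10}.\tag{2}$$

The proof is in Appendix A.1. The lemma concerns only histories that are typical under $\beta$, and the optimal policy may visit none of these.

### 4.2 Extrapolating to unseen histories

Set

$$\tau=\frac{\eta^2}{8k^2},\quad m=\Big\lfloor\frac{\ln n}{60\lambda}\Big\rfloor,\quad D=\Big\lfloor\frac{m^2}{8\lambda^2}\Big\rfloor,\quad B=\begin{cases}4m\lambda k/(\kappa D)&\text{(observational)},\\ 288\lambda k/D&\text{(randomized)}.\end{cases}$$

The condition $\ln n\ge C\lambda^4$ ensures that $m\ge2$ and $D\ge3m\lambda\ge18$.

**Lemma 2.** *For each $G\in\{1,\dots,k\}$, the learner can construct a set $O_G$ of at most $\lceil B/G\rceil$ treatments, called an* opening, *and a partition of $\mathcal A$ into $G$ groups. With probability at least $4/5$, all of the following hold.*

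1. *$|\Delta(S)|\le\tau$ whenever $|S|\le D$.*
2. *For every $G$, $|\Delta(O_G\cup S)|\le\tau$ whenever all but at most $D$ elements of $S$ lie in one of the $G$ groups.*

*In particular, $\hat g$ is accurate to within $\tau$ on every superset of $O_1$.*

The proof is in Appendix A.2. Informally, $n$ records support inclusion–exclusion up to order $m\approx\log n$. This suffices for patients with at most $D\approx m^2$ effective treatments. Other patients can cause errors exponential in $m$, so the opening must fail for them with probability exponentially small in $m$. This takes about $mk/(\kappa D)$ trials. Under randomization, a signed combination of prefixes of different lengths suppresses these errors, and about $k/D$ trials are enough.

## 5 Policy optimization

### 5.1 Pessimistic dynamic programming

Call $S$ *trusted* if $|S|\le D$ or $S\supseteq O_1$, and define

$$g^+(S)=\tau+\min\{\hat g(S'):S'\subseteq S,\ S'\text{ trusted}\}.$$

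We allow a list to end at the set $S$ if $S=\mathcal A$ or

$$\hat g(\mathcal A)-\tau\ge(1-\delta-\eta)\,g^+(S).\tag{3}$$

Among these lists, let $\hat\pi$ minimize $\sum_{t<\ell}g^+(\pi_{\le t})$. This is a shortest-path problem over subsets of $\mathcal A$, and a pessimistic version of the dynamic program of Håkansson et al. (2020).

**Proposition 1.** *On the event of Lemma 2, $\hat\pi$ is $(\delta+\eta)$-feasible and*

$$c(\hat\pi)\le\mathrm{OPT}_\delta+\min\{k,2B\}\cdot\min\{1,\mathrm{OPT}_\delta/D\}+\eta.$$

The proof, in Appendix A.3, inserts the opening after the first $D$ trials of the optimal policy. At most a fraction $\mathrm{OPT}_\delta/D$ of patients get that far. Since $B/D=O(\lambda^9\Gamma)$ and $k/D=O(\lambda^4\bar\Gamma)$, the upper bound of Theorem 1 follows.

### 5.2 A greedy algorithm when everyone responds

When there is no decision to give up, we do not need an accurate value of $g$ for the list as a whole. We can use an opening that is $G$ times shorter and run a separate greedy search in each of $G$ groups. Balancing the two costs gives a square root.

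**Proposition 2.** *Suppose $g(\mathcal A)=0$. On the event of Lemma 2, the learner can construct an ordering $\hat\pi$ of all treatments with*

$$c(\hat\pi)\le C\max\{1,\sqrt{B/D}\}\,(\log k)\,\mathrm{OPT}_\delta.$$

The algorithm and proof are in Appendix A.4. Using whichever of Propositions 1 and 2 has the better guarantee gives the upper bound of Theorem 2.

## 6 Lower bounds

We first construct populations that can be told apart only by trying many treatments from a set $H$, called the *core*.

**Lemma 3.** *Let $d,K\ge1$, and let $H$ consist of $K$ blocks of $s=16d^2$ treatments. There are distributions $M_0,\dots,M_K$ on subsets of $H$, each an equal mixture of a* sparse *and a* dense *component, with these properties.*

1. *The sparse component of $M_0$ is the empty set. For $z\ge1$, that of $M_z$ is a uniformly random singleton in block $z$.*
2. *Under each dense component, any $i$ given blocks all fail with probability at most $(4/5)^i$.*
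3. *All the distributions give the same failure probability to every set of at most $d$ treatments.*

Next we make records end before they have explored the core. Put $d=\lceil\log_2(8nk)\rceil$ and $h=|H|$. A *decoy group* consists of $F$ further treatments. For each patient exactly one of them works, chosen uniformly and independently of everything else. We extend $M_z$ to a distribution $P_z$ in one of two ways. In both, any remaining treatments never work.

- **Observational setting.** Add one decoy group. At each step, with probability $\kappa$, the behavior policy draws a uniform element of $\mathcal A$ and uses it if it is untried. In all other cases it uses the first untried treatment of a fixed guideline that begins with the decoys. Put $F_{\max}(h)=\min\{k/2,\ dk/(22\kappa h)\}$.
- **Any fixed behavior policy.** Add $h$ decoy groups and relabel all treatments by a uniformly random permutation, shared by all patients. Put $F_{\max}(h)=k/(2h)$.

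**Lemma 4.** *If $h\le F\le F_{\max}(h)$, the joint laws of the labeling and the $n$ records under $P_z$ and under $P_0$ are within total variation distance $1/8$. This remains true if the same fraction of non-responders is mixed into both.*

Lemmas 3 and 4 are proven in Appendices A.5 and A.6. For Theorem 1, the learner cannot tell whether it is safe to give up after trying the core. For Theorem 2, it cannot tell which block to try first. Appendix A.7 completes both arguments.

**Remark 2 (Latent moderators).** For fixed $\delta$, the observational instances used for Theorem 1 are mixtures of $O(k^2)$ product distributions. That lower bound therefore holds even if outcomes are independent given a moderator with polynomially many values.

## 7 Conclusion

We have determined, up to logarithmic factors, how well a search for an effective treatment can be learned from earlier searches. The cost comes from passive data collection combined with stopping at success. Complete outcome vectors determine every $g(S)$ from polynomially many patients, by Hoeffding's inequality. A learner that can revise its policy between patients attains the greedy guarantee at polynomial cost. From fixed records, the greedy guarantee and near-optimality require the same exponent.

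These are worst-case results for growing $k$. Our algorithms take exponential time, and we have not optimized the logarithmic factors. It remains to identify clinically plausible restrictions on $P$ under which polynomially many records suffice.

## Broader impact

Unconfounded data with overlap are often regarded as sufficient for learning a treatment policy. Our results show that a search policy can be identified from such data and still be out of reach at any realistic sample size. They support randomizing the order of comparable treatments, and collecting complete response panels where this is harmless, as in laboratory susceptibility testing. They are not evidence against any particular clinical model.

## Appendix A: Proofs of theorems

### A.1 Proof of Lemma 1 (Model fit)

Let $J\in\{1,\dots,k,\infty\}$ be the position of the first success. Under a distribution $Q$ with failure probability $g_Q$,

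$$Q(J=t\mid\sigma)=g_Q(\sigma_{\le t-1})-g_Q(\sigma_{\le t}),\qquad Q(J=\infty\mid\sigma)=g_Q(\mathcal A).$$

At the observed value of $J$, this probability is computable from the record.

Put $\gamma=n^{-1/4}$ and $r=\lceil k/\gamma^2\rceil$. Let $U$ be uniform on the empty set and the $k$ singletons. Let $\mathcal Q$ consist of all mixtures $(1-\gamma)E+\gamma U$, where $E$ is the empirical distribution of $r$ subsets of $\mathcal A$. Then $\ln|\mathcal Q|\le kr$, and every value of $J$ has conditional probability at least $\gamma/(k+1)$ under every $Q\in\mathcal Q$. Let $\hat P$ maximize $\sum_i\ln Q(J_i\mid\sigma^i)$ over $\mathcal Q$, using $\lceil n/2\rceil$ records.

Since $2^{k+1}e^{-2r\gamma^2}<1$, Hoeffding's inequality shows that some $E$ has $|g_E-g|\le\gamma$ on all sets. The corresponding $Q^*\in\mathcal Q$ has $|g_{Q^*}-g|\le2\gamma$. Bounding Kullback–Leibler divergence by $\chi^2$-divergence gives, for every $\sigma$,

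$$\mathrm{KL}\big(P(J\mid\sigma)\,\|\,Q^*(J\mid\sigma)\big)\le(k+1)\frac{(4\gamma)^2}{\gamma/(k+1)}=16(k+1)^2\gamma.$$

All log-losses lie in $[0,\Lambda]$, where $\Lambda=\ln((k+1)/\gamma)$. With probability at least $9/10$, their empirical means are within $O(\Lambda\sqrt{kr/n})=O(\Lambda kn^{-1/4})$ of their expectations, simultaneously over $\mathcal Q$. On this event,

$$\mathbb E_\sigma\,\mathrm{KL}\big(P(J\mid\sigma)\,\|\,\hat P(J\mid\sigma)\big)=O(\Lambda k^2n^{-1/4}).$$

Finally, $\Delta(\sigma_{\le t})$ is the difference between the two conditional probabilities of $J>t$. By Pinsker's and Jensen's inequalities, the left side of (2) is $O(k\sqrt\Lambda\,n^{-1/8})$. This is at most $n^{-1/10}$ for $n\ge k^C$. ∎

### A.2 Proof of Lemma 2 (Extrapolation)

Condition on a fit satisfying (2). Put $\zeta=e^{-\lambda}$, $\mu=P-\hat P$ and $I_S(Y)=\mathbf 1[Y\cap S=\emptyset]$. Then $\Delta(S)=\int I_S\,d\mu$, and $|\mu|$ has total mass at most 2. For $C_0$ large enough, $e^\lambda\ge2k^2(k+1)/\kappa$.

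**Step 1: Short continuations.** Let $O=\sigma_{\le b}$ for $\sigma\sim\beta$ and any fixed $b\in\{0,\dots,k\}$, and let $|A|\le m$. Given the first $b$ entries, the elements of $A\setminus O$ come next with probability at least $(\kappa/k)^m$. In that case $O\cup A$ is a prefix. Hence (2) gives

$$\mathbb E\,|\Delta(O\cup A)|\le(k/\kappa)^m n^{-1/10}.\tag{4}$$

In the randomized setting, (4) holds for any random set $O$ with a permutation-invariant law, by conditioning on its size.

There are at most $(k+1)^m$ such sets $A$. With $M=3m\lambda$, the choice of $m$ gives

$$(2k)^m(k+1)^m\,3^M\,(k/\kappa)^m n^{-1/10}\le e^{5m\lambda}e^{-6m\lambda}\le\zeta.\tag{5}$$

**Step 2: Polynomial approximation.** Let $T_m$ be the Chebyshev polynomial of degree $m$, and define

$$q(x)=\frac{T_m(1+(1-x)/D)}{T_m(1+1/D)}.$$

The denominator is at least $\frac12(1+\sqrt{2/D})^m\ge\frac12e^{m/\sqrt{2D}}\ge\frac12e^{2\lambda}$. Thus $q(0)=1$ and $|q|\le\zeta$ on $[1,2D]$. All roots $x_i$ of $q$ are real and at least 1, so $|q(x)|=\prod_i|1-x/x_i|\le k^m$ on $[0,k]$.

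Fix $S$ and regard $q(|Y\cap S|)$ as a polynomial in $|S\setminus Y|$. Newton's difference formula gives

$$q(|Y\cap S|)=\sum_{j\le\min(m,|S|)}u_j\binom{|S\setminus Y|}{j}=\sum_{A\subseteq S,\ |A|\le m}u_{|A|}I_A(Y).$$

Each $u_j$ is a $j$th difference of values of $q$ on $[0,k]$, so $|u_j|\le(2k)^m$.

If $|S|\le D$, this polynomial is within $\zeta$ of $I_S$ everywhere. By (4) with $b=0$ and by (5), $|\Delta(S)|\le3\zeta\le\tau$. This proves part 1.

Now fix $G$ and assign treatments to $G$ groups independently and uniformly. Call $S$ *admissible* if it satisfies the condition in part 2. Call $Y$ *crowded* if it has more than $D$ elements in some group. For admissible $S$ and uncrowded $Y$, we have $|Y\cap S|\le2D$. Therefore, for any weight function $\omega(Y)\in[0,1]$,

$$\max_{S\text{ admissible}}\Big|\int\omega I_S\,d\mu\Big|\le(2k)^m\sum_{|A|\le m}\Big|\int\omega I_A\,d\mu\Big|+2\zeta+k^m\!\int_{\text{crowded}}\omega\,d|\mu|.\tag{6}$$

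Let $b=\min\{k,\lceil B/G\rceil\}$, and let $O=\sigma_{\le b}$ be independent of the partition. Write $\mathrm{err}(O)$ for the maximum of $|\Delta(O\cup S)|$ over admissible $S$. The next two steps show that

$$\mathbb E\,\mathrm{err}(O)\le7\zeta.\tag{7}$$

**Step 3: The observational setting.** Take $\omega=I_O$. By (4) and (5), the first term on the right of (6) has expectation at most $\zeta$.

Put $v=2m\lambda/D\le1$. For fixed $Y$, a Chernoff bound with $e^v-1\le2v$ gives

$$\Pr[Y\text{ is crowded}]\le G\exp(-vD+2v|Y|/G).$$

If $b<k$, positivity gives

$$\mathbb E\,I_O(Y)\le e^{-\kappa b|Y|/k}\le e^{-2v|Y|/G}.$$

If $b=k$, the final bound holds trivially. The partition and $O$ are independent, and the product of the two bounds is $G\zeta^{2m}$. The last term of (6) thus has expectation at most $2k^{m+1}\zeta^{2m}\le2\zeta$. This proves (7).

**Step 4: The randomized setting.** Put $p=18/(DG)$ and $y=(1-p)^{|Y|}$. We use the standard amplification polynomial (see Buhrman et al., 2007),

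$$w(Y)=\Pr[\mathrm{Bin}(M,y)\ge M/2]=\sum_{j=0}^M w_jy^j,\qquad\sum_j|w_j|\le3^M.$$

It has two properties.

- If $|Y|>DG/6$, then $y\le1/16$, so $w\le2^My^{M/2}\le2^{-M}\le\zeta^{2m}$.
- If $|Y|\le DG/288$, then $1-y\le1/16$, and likewise $1-w\le\zeta^{2m}$.

Take $\omega=wI_O$. Let $R_j$ contain each treatment independently with probability $1-(1-p)^j$. Then $y^j=\mathbb E\,I_{R_j}(Y)$, and

$$\int\omega I_A\,d\mu=\sum_jw_j\,\mathbb E_{R_j}\Delta(R_j\cup O\cup A).$$

The law of $R_j\cup O$ is permutation-invariant. By (4) and (5), the first term on the right of (6) has expectation at most $\zeta$.

If $|Y|\le DG/6$, the number of its elements in each group is binomial with mean at most $D/6$. By the Chernoff bound, $Y$ is then crowded with probability at most $G2^{-D}\le G\zeta^{2m}$. For larger $Y$, we have $\omega\le\zeta^{2m}$. The last term of (6) again has expectation at most $2\zeta$.

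Removing the factor $w$ changes the left side of (6) by at most $\int(1-w)I_O\,d|\mu|$. If $|Y|\le DG/288$, then $1-w\le\zeta$. Otherwise $\mathbb E\,I_O(Y)\le\zeta$, by the choice of $b$. The expected change is at most $2\zeta$, which proves (7).

**Step 5: Finding an opening.** In the randomized setting, draw $O_G$ uniformly among sets of size $b$. By (7), it fails part 2 with probability at most $7\zeta/\tau$.

In the observational setting we cannot sample from $\beta$. Take $N=\lceil4\lambda/\tau\rceil$ records not used in the fit, with underlying orders $\sigma^1,\dots,\sigma^N$. Among their observed prefixes of length at most $b$, let $O_G$ be any one that has length $b$ or satisfies $\hat g(O_G)\le\tau/2$. If there is none, take $O_G=\emptyset$.

By (2), (7) and Markov's inequality, except with probability $32N\zeta/\tau$, every $i\le N$ satisfies

$$\mathrm{err}(\sigma^i_{\le b})\le\tau/4\quad\text{and}\quad\max_t|\Delta(\sigma^i_{\le t})|\le\tau/4.\tag{8}$$

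Suppose (8) holds. A chosen prefix of length $b$ satisfies part 2 directly. For a shorter chosen prefix, both $g$ and $\hat g$ lie in $[0,\tau]$ on all its supersets, so part 2 holds again.

It remains to show that a qualifying prefix is observed. Let $t_i\ge1$ be the first $t$ with $t=b$ or $g(\sigma^i_{\le t})\le\tau/4$. Under (8), the prefix of length $t_i$ qualifies. Given $\sigma^i$, it is observed with probability $g(\sigma^i_{\le t_i-1})>\tau/4$. The probability that none of these prefixes is observed is at most $e^{-N\tau/4}\le\zeta$.

In either setting, the failure probability for one $G$ is at most $200\lambda\zeta/\tau^2$. This is at most $1/(10k)$ for $C_0$ large enough. A union bound over $G$ and the event of Lemma 1 completes the proof. ∎

### A.3 Proof of Proposition 1 (Pessimistic dynamic programming)

By Lemma 2 and the monotonicity of $g$, we have $g^+\ge g$ everywhere. Moreover, $g^+(S)\le g(S')+2\tau$ for every trusted $S'\subseteq S$. Since $\mathcal A$ is trusted, (3) implies $(\delta+\eta)$-feasibility. It remains to exhibit an allowed list whose cost under $g^+$ meets the claimed bound.

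Let $\pi^*$ solve (1). If its length is at most $D$, leave it unchanged. Otherwise insert $O_1$ after position $D$ and delete later repetitions. In this case $D<k$, so $B>1$ and $|O_1|\le\min\{k,2B\}$.

The entry of $\pi^*$ originally at position $t+1$, if retained, is preceded by a trusted set containing $\pi^*_{\le t}$. It is charged at most $g(\pi^*_{\le t})+2\tau$. Each inserted entry is charged at most

$$g(\pi^*_{\le D})+2\tau\le\min\{1,\mathrm{OPT}_\delta/D\}+2\tau.$$

The set $S$ of all entries is trusted and contains those of $\pi^*$, so $g(\mathcal A)\ge(1-\delta)g(S)$. If $\eta g(S)\ge4\tau$, then

$$\hat g(\mathcal A)-\tau\ge(1-\delta)g(S)-2\tau\ge(1-\delta-\eta)g(S)+2\tau\ge(1-\delta-\eta)g^+(S),$$

and the list may end at $S$. Otherwise append all remaining treatments, each at a charge of at most $4\tau/\eta+2\tau$. Over at most $k$ positions, the terms involving $\tau$ sum to at most $6k\tau/\eta\le\eta$. ∎

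### A.4 Proof of Proposition 2 (Greedy search in groups)

Write $c^*=\mathrm{OPT}_\delta$ and $x=\max\{1,\sqrt{B/D}\}$. We may assume $x\le k/2$, since every ordering costs at most $k$.

Because $g(\mathcal A)=0$, a feasible list fails with probability zero. An optimal list thus extends at no cost to an ordering $\pi^*$ of $\mathcal A$, which satisfies $g(\pi^*_{\le t})\le c^*/t$. For every $1\le t<k$, we construct a set $V_t$ with

$$|V_t|\le7xt,\qquad g(V_t)\le4c^*/t.\tag{9}$$

*Case 1: $t\le D$.* Let $V_t$ minimize $\hat g$ among sets of size $t$. Then $g(V_t)\le c^*/t+2\tau\le2c^*/t$.

*Case 2: $t>D$ and $xt\ge B$.* Let $V_t$ minimize $\hat g$ among sets $O_1\cup S$ with $|S|\le t$. The same bound on $g(V_t)$ holds, and $|V_t|\le3xt$.

*Case 3: $t>D$ and $xt<B$.* Put

$$G=\lceil B/(xt)\rceil\le2xD/t\le k,\qquad r=\lceil t^2/D\rceil\le2t^2/D.$$

Separately for each of the $G$ groups, start from $O_G\cup V_D$ and take $r$ greedy steps, stopping early if the group is exhausted. Each step adds the unused treatment in the group that minimizes $\hat g$. Lemma 2 applies to every set evaluated. Let $V_t$ be the union of the resulting sets. Its size is at most $(xt+1)+D+Gr\le7xt$.

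The gain $g(S)-g(S\cup\{a\})=P(a\in Y,\ Y\cap S=\emptyset)$ is nonincreasing in $S$. Consider a group that is not exhausted, and let $u$ be the largest gain available in it at the end of its run. Each of its $r$ steps reduced $g$ by at least $u-2\tau$, and the total reduction is at most $g(V_D)\le2c^*/D$. Hence

$$u\le\frac{2c^*}{Dr}+2\tau\le\frac{3c^*}{t^2}.$$

Every treatment therefore has gain at most $3c^*/t^2$ at $V_t$. A union bound over $\pi^*_{\le t}$ gives $g(V_t)\le g(\pi^*_{\le t})+3c^*/t$, which proves (9).

Now list $V_1,V_2,V_4,\dots$ for the powers of two below $k$, followed by all remaining treatments, and omit repetitions. The segment after $V_t$ has at most $14xt$ entries. Each is reached with probability at most $4c^*/t$. The total cost is at most $7x+56xc^*\lceil\log_2k\rceil$. ∎

### A.5 Proof of Lemma 3 (Matching small sets)

For $0\le j\le d$, put $\theta_j=\sin^2(j\pi/(2d))$, so that $\theta_j\ge j^2/d^2$. Put $\chi_j=(-1)^j$ for $0<j<d$, and $\chi_j=(-1)^j/2$ for $j\in\{0,d\}$. Every polynomial $\varphi$ of degree less than $d$ satisfies

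$$\sum_{j=0}^d\chi_j\varphi(\theta_j)=0.\tag{10}$$

Indeed, $\varphi(\theta_j)$ is a linear combination of $\cos(ij\pi/d)$ for $0\le i<d$. For each of these, the sum equals $\frac12\sum_{j=0}^{2d-1}(-1)^j\cos(ij\pi/d)=0$.

The dense component of $M_0$ is generated as follows.

1. Draw $j\in\{1,\dots,d\}$ with probability $r_j$ proportional to $j^{-2}$, so that $r_j\ge1/(2j^2)$.
2. Activate each block independently with probability $1/2$.
3. Let each treatment in an active block work independently with probability $\theta_j$.

The dense component of $M_z$ is the same, except that block $z$ is activated with probability $1/2+b_j$, where

$$b_j=\frac{2\chi_j}{s\,r_j\theta_j},\qquad|b_j|\le\frac{4d^2}{s}=\frac14.$$

Given $j$, the blocks are independent. Each contains a success with probability at least $\frac14(1-e^{-s\theta_j})\ge\frac14(1-e^{-16})>\frac15$. This proves property 2. Property 1 defines the sparse components.

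For property 3, let $S$ have $s_i$ elements in block $i$, with $\sum_is_i\le d$. Define

$$\varphi(\theta)=\frac{(1-\theta)^{s_z}-1}{\theta}\prod_{i\ne z}\frac{1+(1-\theta)^{s_i}}2.$$

This is a polynomial of degree less than $d$, and $\varphi(0)=-s_z$. The failure probability of $S$ under $M_z$, minus that under $M_0$, is

$$\frac12\Big(-\frac{s_z}{s}+\sum_{j=1}^dr_jb_j\theta_j\varphi(\theta_j)\Big)=\frac1s\sum_{j=0}^d\chi_j\varphi(\theta_j).$$

By (10), this is zero. ∎

### A.6 Proof of Lemma 4 (Indistinguishable records)

The condition $h\le F\le F_{\max}(h)$ ensures that the core and decoys number at most $k$. Let $g_z$ be the failure probability under $P_z$. By Lemma 3 and the independence of the decoys,

$$|g_z(S)-g_0(S)|\le\mathbf 1\big[|S\cap H|>d\big]\cdot\Pr[\text{no decoy in }S\text{ works}].\tag{11}$$

We claim that for $S=\sigma_{\le t}$, the right side has expectation at most $2^{-d}$ over $\sigma$ and the labeling.

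With random labels, the $h$ core treatments and the patient's $h$ working decoys occur in $\sigma$ in uniformly random relative order. The event in (11) requires the first $d$ of these $2h$ treatments to be in the core. This has probability at most $2^{-d}$.

Under the guideline policy, the event requires $d$ core treatments to precede the last decoy. While decoys remain, each step selects a core treatment with probability at most $\kappa h/k$ and a decoy with probability at least $1/2$. Count only steps of these two kinds. Each selects a core treatment with conditional probability at most $2\kappa h/k$, and at least $d$ of the first $F+d$ must do so. Since $F\ge d$, the probability is at most

$$\binom{F+d}{d}\Big(\frac{2\kappa h}{k}\Big)^d\le\Big(\frac{4e\kappa hF}{dk}\Big)^d\le2^{-d}.$$

This proves the claim. Given $\sigma$ and the labeling, the total variation distance between the two laws of one record is at most $\sum_{t=1}^k|g_z(\sigma_{\le t})-g_0(\sigma_{\le t})|$. Summing over records and averaging gives $nk2^{-d}\le1/8$. Mixing in non-responders only scales the differences down. ∎

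### A.7 Proof of the lower bounds in Theorems 1 and 2

Both ratios are at least 1, as is seen when every treatment always works. We may therefore assume that $\min\{\Gamma,\bar\Gamma\}/\ln^2(1/\delta)$, or $\min\{\sqrt\Gamma,\bar\Gamma\}$ for Theorem 2, exceeds a large constant. Since $n\ge k$, we have $d=\Theta(\ln n)$. A learner's guarantee holds for each labeling, and hence also for a random one.

**Theorem 1.** Take $K=\lceil5\ln(10/\delta)\rceil$, $h=16Kd^2$ and $F=\lfloor F_{\max}(h)\rfloor$. Then

$$F/h=\Omega\big(\min\{\Gamma,\bar\Gamma\}/K^2\big),$$

and in particular $F\ge h$. Mix a fraction $1/10$ of non-responders into each of $P_0$ and $P_1$. All other patients respond to a decoy, so $g(\mathcal A)=1/10$ in both populations.

In population 1, the probability of being a responder for whom the whole core fails is at most $(4/5)^K\le\delta/10$. Listing the core is thus $\delta$-feasible, and $\mathrm{OPT}_\delta\le h$.

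In population 0, any set $S$ of at most $F/2$ treatments has

$$g(S)\ge\frac1{10}+\frac9{10}\cdot\frac12\cdot\frac12>\frac15,$$

because sparse patients respond only to decoys, each with probability $1/F$. No list of this length is $1/2$-feasible.

The learner must therefore return a list longer than $F/2$ with probability at least $2/3$ in population 0. By Lemma 4, it does so with probability at least $2/3-1/8>1/3$ in population 1. Non-responders go through the whole list, so such a list costs at least $F/20$. Hence $\alpha_n\ge F/(20h)$, as claimed.

**Theorem 2.** Let $K$ be the largest integer for which $h=Ks$ satisfies $h\le F_{\max}(h)$, and take $F=h$. Then

$$K=\Omega\big(\min\{\sqrt\Gamma,\bar\Gamma\}\big).$$

Choose $z$ uniformly from $\{1,\dots,K\}$ and use $P_z$, under which everyone responds.

Consider the list that tries block $z$, then the other blocks, then one decoy group. Sparse patients need at most $s$ trials. By Lemma 3, dense patients need on average at most

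$$s\sum_{i\ge0}(4/5)^i+Ks(4/5)^K\le7s.$$

Thus $\mathrm{OPT}_\delta\le7s$.

Suppose the learner is instead given records from $P_0$, so that its output and the labeling are jointly independent of $z$. Let $S$ consist of the first $h/8$ entries of its list, or all entries if there are fewer. The expected number of elements of $S$ in block $z$ is at most $s/8$. With probability at least $3/4$, this number is at most $s/2$. In that case the sparse patients alone give

$$g_z(S)\ge\frac12\cdot\frac12\cdot\frac78>\frac15.$$

The list then either ends within $S$ and is infeasible under $P_z$, or costs at least $h/40$.

By Lemma 4, the same event has probability at least $3/4-1/8>1/3$ when the records come from $P_z$. Hence $\alpha_n^\circ\ge h/(280s)=K/280$. ∎
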